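# Memory Lower Bounds for Metric Diameter and k-Center with Bounded Deletions

Claude

*Autonomous unpublished manuscript*

## Abstract

If a stream contains at most $z$ deletions, the diameter of its surviving points can be approximated within $2+\varepsilon$ using $\tilde O(z)$ memory. We ask whether a coarser approximation allows substantially less memory.

Our main result is that in general metrics it does not. For every constant $\alpha$ there is a metric space with $\mathrm{poly}(z)$ points and constant aspect ratio in which every one-pass randomized $\alpha$-approximation of the diameter or the 1-center radius needs $z/\mathrm{polylog}\,z$ bits. The algorithm may know the entire metric and have unlimited computing power. Here a deletion is a negative update of the strict turnstile model, so it may remove several copies of one point. If each deletion removes a single copy, the bound is $\sqrt z/\mathrm{polylog}\,z$. In earlier lower bounds for short streams with bounded aspect ratio, the exponent of $z$ tends to zero as $\alpha$ grows.

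We also consider algorithms that access the metric through a bounded number of distance queries on sufficiently long identifiers. For them the near-linear bound holds even when no point is repeated, and approximating $k$-center within a factor below 4 needs $kz/\mathrm{polylog}\,z$ bits. Simple algorithms match the near-linear bounds up to polylogarithmic factors. Euclidean space behaves differently: under unit updates, $k$-center has an $O(\alpha)$-approximation whose memory grows only as $z^{1/\alpha^2}$.

## 1 Introduction

**The streaming model.** A stream over a metric space $(V,\mathrm{dist})$ is a sequence of updates. Each update adds a nonzero integer to the multiplicity of one point, and multiplicities never become negative. A negative update is a *deletion*, and an update by $\pm1$ is a *unit* update. The *survivors* are the points whose final multiplicity is positive.

An algorithm reads the stream once, and its memory is the number of bits it keeps between updates. It is an $\alpha$-approximation if, on every fixed stream, its output lies in $[\mathrm{OPT},\alpha\,\mathrm{OPT}]$ with probability at least $2/3$.

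**Geometric streaming.** We study the diameter of the set $X$ of survivors and its $k$-center value
$$\mathrm{OPT}_k(X)=\min_{C\subseteq X,\ |C|\le k}\ \max_{p\in X}\mathrm{dist}(p,C).$$
Without deletions, storing $O(\frac k\varepsilon\log\frac1\varepsilon)$ points gives a $(2+\varepsilon)$-approximation in every metric [Guh09].

With unrestricted deletions, the known results trade accuracy for memory. Khanna, Padaki, Singal and Waingarten [KPSW25] showed that $\alpha$-approximate diameter in an $N$-point metric takes $N^{\Theta(1/\alpha)}$ memory in the worst case. For $n$ Euclidean points, $n^{O(1/\alpha^2)}\mathrm{poly}(kd\log n)$ memory suffices for $k$-center [JKS24], and this exponent is nearly optimal already for diameter [PSW26].

Both of these lower bounds assume correctness on streams of unbounded length. Giliberti and Hajiaghayi [GH26] removed this assumption in the Euclidean case. For fixed $\alpha$, they prove a bound of $n^{\Omega(1/(\alpha^2\log(\alpha+1)))}$ on streams of at most $2n$ unit updates.

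**Bounded deletions.** Limits on the amount of deletion were studied for frequency vectors in [JW18] and for matchings in [KKD25]. The thesis *Streaming Geometric Problems with Bounded Deletions* [SGP] asks what $z$ deletions cost in geometric problems. It obtains a $(2+\varepsilon)$-approximation for metric $k$-center with $(k/\varepsilon)^{O(z)}$ words, after setting aside $O(z)$ words to buffer the deletions.

The exponential dependence can be made linear by known methods (Section 4.1). The harder question is whether even the cost of the buffer is necessary. The trade-offs above suggest that it might shrink to about $z^{1/\alpha}$. For bounded aspect ratio, the best lower bound we know is the $z^{\Omega(1/(\alpha^2\log(\alpha+1)))}$ implied by [GH26].

**Access to the metric.** A *known-metric* algorithm may depend arbitrarily on $(V,\mathrm{dist})$, as in [KPSW25]. An *oracle* algorithm receives points as identifiers and learns distances by querying pairs of identifiers. The $k$-center algorithms of [Guh09, SGP] are of the second kind. Our lower bounds grant both kinds unlimited computation and a free random string, and make no assumption on how memory is organized.

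### 1.1 Our Results

The notation $\tilde O,\tilde\Omega$ hides factors polynomial in $1/\varepsilon$ and polylogarithmic in the stream length, multiplicities, universe size and aspect ratio. Table 1 collects the bounds.

**Known metrics.** For every constant $\alpha$, diameter and 1-center require $\tilde\Omega(z)$ bits when a deletion may remove several copies of a point (Theorem 2.1). The hard streams mention at most $z$ distinct points. Thus no algorithm does much better on them than storing every point with a counter. The bound is tight for every constant $\alpha>2$. For $k$-center with constant $\alpha>6$, the tight bound is $\tilde\Theta(k+z)$.

For unit deletions, with repeated points allowed, we obtain $\tilde\Omega(\sqrt z)$. This exponent is also independent of $\alpha$. In terms of the size $N$ of the metric, the bound is $\tilde\Omega(N^{1/(2\lfloor\alpha\rfloor+1)})$. For non-integer $\alpha$ this recovers the bound of [KPSW25] on streams of polynomial length.

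**Distance oracles.** Suppose the number of queries is small compared with the number of possible identifiers. Then $\tilde\Omega(z)$ bits are needed for every factor $\alpha$, even if each point is inserted once and deleted at most once, as in [SGP]. For $k$-center with $\alpha<4$ the bound rises to $\tilde\Omega(kz)$ (Theorem 3.1). Hence the $(2+\varepsilon)$-approximation problem of [SGP] has oracle memory complexity $\tilde\Theta(kz)$.

**Euclidean space.** Under unit updates, the parameter $n$ in the bound of [JKS24] can be replaced by $z$ (Theorem 4.2). By [GH26], the resulting exponent is optimal up to a factor $O(\log\alpha)$.

| Setting | Problem | Factor | Lower bound | Upper bound |
|---|---|---|---|---|
| Known metric | diameter, 1-center | $\alpha>2$ | $\tilde\Omega(z)$ (Thm. 2.1) | $\tilde O(z)$ (Thm. 4.1) |
| Known metric | $k$-center | $\alpha>6$ | $\tilde\Omega(k+z)$ (Cor. 2.7) | $\tilde O(k+z)$ (Thm. 4.1) |
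| Known metric, unit updates | diameter, 1-center | $\alpha>2$ | $\tilde\Omega(\sqrt z)$ (Cor. 2.7) | $\tilde O(z)$ (Thm. 4.1) |
| Oracle, distinct points | diameter, 1-center | $\alpha>2$ | $\tilde\Omega(z)$ (Thm. 3.1) | $\tilde O(z)$ (Thm. 4.1) |
| Oracle, distinct points | $k$-center | $2<\alpha<4$ | $\tilde\Omega(kz)$ (Thm. 3.1) | $\tilde O(kz)$ (Thm. 4.1) |

*Table 1: Memory in general metrics with at most $z$ deletions, for constant $\alpha$.*

We do not close the gap in the third row. We also do not determine the memory of $k$-center for factors between 4 and 6 with an oracle, or between 2 and 6 in known metrics.

**Techniques: a tournament and a Fourier test.** As in [KPSW25], the survivors form a clique of a random graph together with one more point, the *seed*. The algorithm must decide whether the seed lies in the clique or far from it.

We reveal the clique gradually. Many clusters start with one seed each. In every round half of them are eliminated and the others double in size. The eliminated clusters are deleted at the end. A deletion does not say when its point arrived, and a small memory cannot keep old and new points apart. So a seed that belongs to the winning cluster becomes indistinguishable from a fresh point of that cluster. The induction resembles the analysis of pointer chasing [NW93].

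To transfer this to a distant seed, we insert each seed together with a random subset of a fixed list of reference points. Given the algorithm's states, the seed then affects the rest of the computation only by translating the vector of reference multiplicities. By Parseval's identity, sensitivity to a translation is an average over single Fourier characters. A character has a short description, and a counting argument shows that such tests cannot recognize the cliques of a random graph.

Inserting noise and cancelling it later is an idea from the reductions of streaming algorithms to linear sketches [LNW14], including the Fourier-analytic one of [HLY19]. Our counting step is a robust analogue of the minrank bound [ABG+20] used in [KPSW25]. We never construct a sketch for the whole universe, which lets the stream use so few distinct points.

## 2 Known Metrics with Bounded Deletions

Section 2.1 analyzes the tournament and Section 2.2 constructs the metric. Section 2.3 defines the hard streams, and Section 2.4 completes the proof of the following theorem.

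**Theorem 2.1 (Near-linear lower bound).** Let $\alpha\ge1$, and let $z$ exceed an absolute constant. There is a metric space with at most $100z^{2\lfloor\alpha\rfloor+1}$ points and distances in $\{0,1,\dots,\lfloor\alpha\rfloor+1\}$ in which every known-metric $\alpha$-approximation of diameter or 1-center, on streams with at most $z$ deletions, uses
$$\Omega\!\left(\frac{z}{\alpha^2\log^{12}z}\right)$$
bits. A deletion may remove several copies of one point. The hard streams involve at most $z$ distinct points, and consist of at most $z^2$ unit insertions followed by the deletions.

**Notation.** Logarithms are binary. We write $\mathrm{TV}$ for total variation distance, and $X\approx_\varepsilon Y$ if the laws of $X$ and $Y$ are within distance $\varepsilon$. We use the following standard fact several times.

**Fact 2.2.** Suppose $Y_1,\dots,Y_n$ are independent given $Z$, and $I(Y_1,\dots,Y_n;M\mid Z)\le J$. For an independent uniform index $a$,
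$$\mathbb E\,\mathrm{TV}\big(\mathrm{law}(Y_a\mid a,Z,M),\ \mathrm{law}(Y_a\mid a,Z)\big)\le\sqrt{J/(2n)}.$$

*Proof.* Independence gives $\sum_a I(Y_a;M\mid Z)\le J$. Apply the inequalities of Pinsker and Jensen. □

### 2.1 The Tournament

**The process.** Fix $m=2^L$, an integer $K\ge1$, and a finite family $(\nu_c)$ of distributions on points. There are $K$ *leagues* of $m$ clusters each. Independently, cluster $i$ draws a uniform *type* $c_i$ and a seed $x_i\sim\nu_{c_i}$. Its list is initially $(x_i)$. Round $t=1,\dots,L$ has three steps.

1. In each league, eliminate a uniformly random half of the active clusters and freeze their lists.
2. In each remaining cluster $i$, move the entry at position $p\in\{0,\dots,2^{t-1}-1\}$ to position $2p+B_t(i,p)$, where $B_t(i,p)$ is a fair bit. Fill the other position of $\{2p,2p+1\}$ with a fresh sample from $\nu_{c_i}$.
3. Insert the fresh samples into the stream, in order of $(i,p)$.

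Each round inserts $m/2$ points per league. At the end, a league has one *champion*, with $m$ entries, and its eliminated lists have $Lm/2$ entries in total.

Let $Z_t$ record the types, the eliminations and all lists after round $t$. By induction, given the types and eliminations, all entries are independent and those of list $i$ have law $\nu_{c_i}$. This remains true after conditioning on $B_t$. Consequently, given $Z_t$, the $Km/2$ bits of $B_t$ are independent and fair.

**The observer.** Let $G$ be computed from the seeds and independent randomness. Let $s_0,\dots,s_L\in\{0,1\}^S$, where $s_0$ is a function of $G$ and the seeds, and $s_t$ is a function of $(s_{t-1},Z_t,B_t)$. Put $U_t=(G,s_t,Z_t)$, and let $J\ge I(\text{seeds};G)+S$.

**Lemma 2.3 (The seed's position is lost).** Let $i$ be uniform among the clusters active after round $t$, and let $p_t$ be the position of its seed. Let $u_t$ be an independent uniform position in $\{0,\dots,2^t-1\}$. Then
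$$(U_t,i,p_t)\approx_{\varepsilon_t}(U_t,i,u_t),\qquad \varepsilon_t=t\sqrt{J/(Km)}.$$

*Proof.* The case $t=0$ is trivial. For $t\ge1$, we may first choose $i$ uniformly among the clusters active after round $t-1$, and then run round $t$ conditioned on keeping $i$. The law of $(U_t,B_t)$ given $(U_{t-1},i,p_{t-1})$ does not depend on $p_{t-1}$. The induction hypothesis therefore gives
$$(U_t,i,p_t)\approx_{\varepsilon_{t-1}}\big(U_t,\ i,\ 2u_{t-1}+B_t(i,u_{t-1})\big).$$
Given the seeds, $G$ is independent of $(Z_t,B_t)$. Hence
$$I(B_t;G,s_t\mid Z_t)\le I(Z_t,B_t;G)+S\le J.$$
The pair $(i,u_{t-1})$ is a uniform coordinate of $B_t$. By Fact 2.2, replacing that bit with an independent fair bit costs at most $\sqrt{J/(Km)}$. □

### 2.2 The Metric

Let $V=[N]$, and let $f_1,\dots,f_m$ be permutations of $[N]$. For a type $c\in[N]$, let $\nu_c$ be the law of $f_e(c)$ for uniform $e\in[m]$. If $c$ is uniform and $x\sim\nu_c$, then $x$ is uniform on $V$.

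**Lemma 2.4 (Characters do not detect membership).** There is an absolute constant $C$ such that, for all $N$ and all $m\ge Cr\log(2r)$, the permutations can be chosen with the following property. For all labels $a_x,b_c\in\{0,1\}^r$ and $\theta_c\in[0,1)^r$, the function
$$g(c,x)=1-\cos\big(2\pi\langle\theta_c,a_x-b_c\rangle\big)$$
satisfies
$$\mathbb E_c\,\mathbb E_{x\in V}\,g(c,x)\ \le\ \mathbb E_c\,\mathbb E_{x\sim\nu_c}\,g(c,x)+0.01.\tag{1}$$

*Proof.* Choose the permutations independently and uniformly. For fixed labels, the sum $\sum_{c,e}g(c,f_e(c))$ has expectation $Nm$ times the left side of (1).

Reveal the $Nm$ values $f_e(c)$ one at a time. The continuations of two possible values can be coupled to differ by one transposition. This affects two terms, each in $[0,2]$, so the martingale differences are at most 4. By Azuma's inequality, the sum falls $0.003Nm$ below its mean with probability $e^{-\Omega(Nm)}$.

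Rounding the coordinates of each $\theta_c$ down to multiples of $1/(2000r)$ changes $g$ by at most $0.0032$. There are at most $(8000r)^{rN}$ rounded labelings. For large $C$ a union bound covers all of them, and $0.003+2\cdot0.0032<0.01$. □

**Parameters.** Let $m=2^L$ be the largest power of two with $mL\le z$. Set
$$r=2\lfloor m/L^4\rfloor,\qquad \ell=\lfloor\alpha\rfloor+1,\qquad N=100m^{2\ell-1}.$$
Fix permutations as in Lemma 2.4. Join two points if both lie in the support of some $\nu_c$, and let $\mathrm{dist}$ be the graph distance truncated at $\ell$.

Every support has diameter at most 1, and every closed neighborhood has at most $m^2$ points. So at most $m^{2\ell-1}=N/100$ points are at distance less than $\ell$ from a given support.

### 2.3 The Hard Streams

**The YES distribution.** Take a tournament with $K=1$, and independent uniform *reference points* $R=(\rho_1,\dots,\rho_r)\in V^r$. The stream has three parts.

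1. For each $i\in[m]$, run *stage* $i$. Choose a uniform set $\Gamma_i\subseteq[r]$ of size $r/2$. Choose $A_i\in\{0,1\}^r$ with fair bits on $\Gamma_i$ and zeros elsewhere. Insert the seed $x_i$ and one copy of $\rho_a$ for every $a$ with $A_i(a)=1$, sorted by a fixed order on $V$.
2. Run the $L$ rounds of the tournament.
3. Let $T=\sum_iA_i$. For each $a$ with $T(a)>0$, delete $T(a)$ copies of $\rho_a$ in one update. Then delete one copy of each entry of the eliminated lists, in list order.

The stream is valid even if some sampled points coincide, and the survivors are the entries of the champion's list. The number of deletions and the number of distinct points are each at most $r+m+Lm/2\le z$. There are at most $m(r+1)+Lm/2\le z^2$ insertions.

Write $j$ for the champion and $c=c_j$ for its type. The diameter and the 1-center value are at most 1.

**The NO distribution.** Draw the eliminations in advance, and make the champion's seed $x_j$ uniform on $V$, independently of $c$. Everything else is unchanged. With probability at least $0.99$, the seed is at distance $\ell$ from all other entries of its list. Both objectives then equal $\ell>\alpha$.

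**The transcript.** Fix a deterministic algorithm with states in $\{0,1\}^S$, where $S\le r/(\alpha^2L^7)$. Let $\sigma_i$ be its state after stage $i$, let $\tau=(\sigma_0,\dots,\sigma_m)$, and let $s_t$ be its state after round $t$, with $s_0=\sigma_m$.

The first part of the stream has the same law in both distributions. Given $R$, fixing $\tau$ imposes a separate condition on each stage. Therefore:

> **(P)** Given $(R,\tau)$, the pairs $(x_i,A_i)$ are independent, and the law of the $i$-th pair depends only on $(R,\sigma_{i-1},\sigma_i)$.

**Lemma 2.5 (A stage hides its seed).** Let $\delta=6\sqrt{S/r}$. For every $i$, we have $(R,\tau,x_i)\approx_\delta(R,\tau,x)$, where $x$ is an independent uniform point.

*Proof.* For a state $\sigma$, a list $Q$ and a point $x$, consider inserting a uniformly random sublist of $Q$ from state $\sigma$, in sorted order. Let $\beta(\sigma,Q,x)$ be the total variation distance between the resulting states when $x$ is included and when it is not.

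Take a list $Q'$ of length $n$, and apply Fact 2.2 to the membership bits of a random sublist and the state it produces. For a single bit, the expected distance in Fact 2.2 equals $\beta/2$. Hence the average of $\beta(\sigma,Q'-y,y)$ over the entries $y$ of $Q'$ is at most $\sqrt{2S/n}$.

Write $\sigma=\sigma_{i-1}$ and $\Gamma=\Gamma_i$, and choose $a$ uniformly outside $\Gamma$. Given $R$, $\sigma$ and the set $\Gamma\cup\{a\}$, the index $a$ is uniform in that set. Thus
$$\mathbb E\,\beta(\sigma,R_\Gamma,\rho_a)\le2\sqrt{S/r}.$$
Fact 2.2, applied to the $r/2$ references outside $\Gamma$, gives $(\sigma,R_\Gamma,\rho_a)\approx_{\sqrt{S/r}}(\sigma,R_\Gamma,x_i)$. It follows that $\mathbb E\,\beta(\sigma,R_\Gamma,x_i)\le\delta/2$.

So $(R,\sigma_{i-1},\sigma_i,x_i)$ is within $\delta/2$ of the experiment that omits $x_i$ from the stage. In that experiment $x_i$ is uniform and independent of the other three variables. By the triangle inequality, replacing $x_i$ with an independent uniform point in the real experiment costs at most $\delta$. By (P), the rest of $\tau$ does not change the conditional law of $x_i$. □

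**The information budget.** Put $G=(R,\tau,T)$, and let $h$ denote binary entropy. By coupling and Fano's inequality, a distribution at distance $\gamma$ from uniform on $V$ has entropy at least $\log N-\gamma\log N-h(\gamma)$. Lemma 2.5, property (P) and concavity then give
$$I(\text{seeds};R,\tau)\le m\big(\delta\log N+h(\delta)\big).$$
Also $H(T)\le r\log(m+1)$. We may therefore use Lemma 2.3 with
$$J=m\big(\delta\log N+h(\delta)\big)+r\log(m+1)+S.$$
Since $\log N=O(\alpha L)$ and $\delta=O(\alpha^{-1}L^{-7/2})$, we have $J/m=O(L^{-5/2})$. Hence
$$\eta:=(L+2)\sqrt{J/m}=O(L^{-1/4}).\tag{2}$$

**The final view.** Let $Z^-$ be $Z_L$ with the champion's list removed, and let
$$W=(R,\tau,T,s_L,Z^-).$$
The view $W$ determines the deletions and the state in which they are received, so it determines the output. It also determines the *context* $\kappa=(R,\tau,j,c)$.

Let $\pi_x$ be the law of $A_j$ given $(R,\tau,j)$ and $x_j=x$. If this condition is impossible, let $\pi_x$ be the point mass at 0. We suppress the dependence on $(R,\tau,j)$, and note that $\pi_x$ does not depend on $c$. Put $\bar\pi_c=\mathbb E_{x\sim\nu_c}\pi_x$.

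**Lemma 2.6 (The champion's stage is masked).** In the YES distribution, $(W,A_j)\approx_\eta(W,A')$, where $A'$ is drawn from $\bar\pi_c$ given $W$.

*Proof.* By Lemma 2.3, replacing $x_j$ in $(W,x_j)$ with a uniformly chosen entry of the champion's list costs at most $L\sqrt{J/m}$.

Given $Z^-$, the $m$ entries of that list are independent samples from $\nu_c$. Their mutual information with $(G,s_L)$ given $Z^-$ is at most $I(Z_L;G)+S\le J$. By Fact 2.2,
$$(W,x_j)\approx_{(L+1)\sqrt{J/m}}(W,x'),\tag{3}$$
where $x'$ is a fresh sample from $\nu_c$.

Next condition on $R$, $\tau$ and all seeds. By (P), the vectors $A_i$ are independent, and their sum $T$ has entropy at most $J$. The index $j$ is uniform and independent of the stages. Under this conditioning, the rest of the tournament and $s_L$ are independent of the vectors $A_i$. By Fact 2.2, resampling $A_j$ from $\pi_{x_j}$ changes the law of $(W,x_j,A_j)$ by at most $\sqrt{J/m}$. Combining this with (3) proves the lemma. □

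### 2.4 Proof of Theorem 2.1

We show that $W$ has nearly the same law in the two distributions.

*The seed acts by translation.* Write $T^-=T-A_j$ and $Y=(s_L,Z^-)$. Given $(\kappa,x_j)$, the pair $(T^-,Y)$ is generated as follows. Sample the stages $i\ne j$ according to (P), and their types given their seeds. Sample the eliminations given that $j$ wins. Then run the rounds from state $\sigma_m$, drawing the champion's fresh points from $\nu_c$.

This procedure uses neither $x_j$ nor $A_j$, and it is the same for YES and NO. Call the resulting law $\Phi_\kappa$, and let $\Phi_\kappa^A$ be the law of $(T^-+A,Y)$. Given $(\kappa,x_j)$, the rest of $W$ is obtained by drawing $A\sim\pi_{x_j}$ and sampling from $\Phi_\kappa^A$.

*Two ideal experiments.* The tuple $(R,\tau,j,x_j)$ has the same law in both distributions. Given this tuple, $c$ is uniform in NO, and is $f_e^{-1}(x_j)$ for uniform $e$ in YES.

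Replace $x_j$ with an independent uniform point, and generate all other variables by the same rules. By Lemma 2.5, this changes each experiment by at most $\delta$. In both ideal experiments, $c$ is uniform and independent of $(R,\tau,j)$. They differ only in that $x_j\sim\nu_c$ in YES, while $x_j$ is uniform in NO.

Lemma 2.6 holds in the ideal YES experiment with error $\eta+2\delta$. Writing $\bar\Phi_\kappa=\mathbb E_{A\sim\bar\pi_c}\Phi_\kappa^A$, this says that
$$\mathbb E_\kappa\,\mathbb E_{A\sim\bar\pi_c}\mathrm{TV}(\Phi_\kappa^A,\bar\Phi_\kappa)\le\eta+2\delta.$$
For independent $A,A'\sim\bar\pi_c$, the triangle inequality gives
$$\mathbb E\,\mathrm{TV}(\Phi_\kappa^A,\Phi_\kappa^{A'})\le2\eta+4\delta.\tag{4}$$

*Passing to characters.* Let $\mathrm{hel}^2(P,Q)=1-\sum_\omega\sqrt{P(\omega)Q(\omega)}$. Recall that $\mathrm{hel}^2\le\mathrm{TV}\le\sqrt{2\,\mathrm{hel}^2}$. The law $\Phi_\kappa$ has finite support. For $\theta\in[0,1)^r$ define
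$$\psi_\kappa(\theta)=\sum_y\Big|\sum_{v\in\mathbb Z^r}\sqrt{\Phi_\kappa(v,y)}\;e^{2\pi\mathrm i\langle\theta,v\rangle}\Big|^2.$$
By Parseval's identity, $\psi_\kappa$ is a probability density, and for all $A,A'$,
$$\mathrm{hel}^2(\Phi_\kappa^A,\Phi_\kappa^{A'})=\mathbb E_{\theta\sim\psi_\kappa}\big[1-\cos(2\pi\langle\theta,A-A'\rangle)\big].\tag{5}$$

*Using the metric.* Fix $(R,\tau,j)$. Independently draw $a_x\sim\pi_x$ for every point $x$, and draw $b_c\sim\bar\pi_c$ and $\theta_c\sim\psi_{(R,\tau,j,c)}$ for every type $c$. Inequality (1) holds for every outcome. Average it over these draws and over $(R,\tau,j)$.

By (5) and (4), the right side becomes at most $2\eta+4\delta+0.01$. By (5), the left side becomes $\mathbb E\,\mathrm{hel}^2(\Phi_\kappa^A,\Phi_\kappa^{A'})$, where $A$ is drawn as in the ideal NO experiment and $A'$ as in the ideal YES experiment. Convexity of total variation, Jensen's inequality and (2) now give
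$$\mathrm{TV}(W_{\rm YES},W_{\rm NO})\le2\delta+\sqrt{2(2\eta+4\delta+0.01)}<0.3\tag{6}$$
for large $z$.

*Conclusion.* An $\alpha$-approximation outputs at most $\alpha$ with probability at least $2/3$ under YES, and with probability at most $0.34$ under NO. Some fixing of its random string keeps a gap larger than $0.3$. If $S\le r/(\alpha^2L^7)$, this contradicts (6). Hence $S>r/(\alpha^2L^7)=\Omega(z/(\alpha^2\log^{12}z))$. □

**Corollary 2.7.** Let $\alpha\ge1$ and let $z$ be large. In suitable metrics, known-metric $\alpha$-approximations need:

1. $\Omega(\sqrt z/(\alpha^2\log^{12}z))$ bits for diameter or 1-center with at most $z$ unit deletions, where points may repeat;
2. $\Omega(k+z/(\alpha^2\log^{12}z))$ bits for $k$-center with at most $z$ deletions of arbitrary multiplicity.

*Proof.* For the first part, apply Theorem 2.1 with $\lfloor\sqrt z\rfloor$ in place of $z$, and split each deletion into unit updates.

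For the second, add $2k$ points at distance $\ell$ from every other point. Inserting $k-1$ of them reduces 1-center to $k$-center. The $\Omega(k)$ term follows from the one-way communication bound for Index. Group the added points into $k$ pairs. Alice inserts one point of each pair according to her bits, and Bob inserts the first point of his pair. Whether $\mathrm{OPT}_k=0$ reveals the requested bit. □

## 3 Distance Oracles with Bounded Deletions

For oracle algorithms the tournament suffices on its own, and repeated points are not needed.

**Model.** The universe is $\{0,1\}^w$, and the algorithm must work for every metric on it. It makes at most $q\ge1$ distance queries in total. A query may name any two identifiers, including deleted ones and ones computed from a sketch.

**Theorem 3.1 (Oracle lower bounds).** Let $z$ be large and let $2^w\ge1000(qkz)^2$. On streams that insert at most $2kz$ distinct points, once each, and then delete at most $z$ of them, an oracle algorithm needs:

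1. $\Omega(z/\log^5z)$ bits to approximate $k$-center, or diameter (take $k=1$), within any factor $\alpha$;
2. $\Omega(kz/\log^5z)$ bits to approximate $k$-center within a factor $\alpha<4$.

We first bound how many old identifiers an algorithm can name.

**Lemma 3.2.** Let $y_1,\dots,y_n$ be independent and uniform in a set of size $N\ge4Qn$. A *probe* names a value and finds all indices $a$ at which $y_a$ has that value. Consider $2^S$ deterministic strategies, each making at most $Q$ adaptive probes. The largest number of indices found by one of them has expectation at most $S+1$.

*Proof.* Fix a strategy. Given the answers so far, the entries not yet found are independent and uniform over at least $N/2$ values. The number found is therefore dominated by $\mathrm{Bin}(Qn,2/N)$, and it is at least $b$ with probability at most $2^{-b}$. By a union bound, the expected maximum is at most $\sum_{b\ge1}\min\{1,2^{S-b}\}=S+1$. □

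**Proof of Theorem 3.1.** *The stream.* Use a tournament in which every $\nu_c$ is uniform on $\{0,1\}^w$. Take $K=1$ for part 1 and $K=k$ for part 2. Insert the seeds, which we call round 0, and then run the $L$ rounds.

Choose a uniform league, and let $x$ be the seed of its champion. In a final phase, insert $k-1$ fresh uniform identifiers and delete the eliminated lists of the chosen league. All identifiers are distinct except with probability $0.004$.

*The metrics.* We first define *neutral* distances between distinct identifiers.

- In part 1, two entries of one list are at distance 1. All other distances are $\ell=\lfloor\alpha\rfloor+1$.
- In part 2, two entries of one league are at distance 2. Each extra identifier is assigned to its own unchosen league and is at distance 1 from that league's entries. All other distances are $\ell=4$.

The YES and NO metrics are neutral except between $x$ and the other entries of its list. These distances are 1 in YES and $\ell$ in NO.

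In part 1 both are ultrametrics. In part 2, each league together with its extra identifier has all distances in $\{1,2\}$ or all in $\{2,4\}$, and is at distance 4 from everything else. So the triangle inequality holds. In both parts the optimum is 1 in YES and $\ell>\alpha$ in NO. Therefore, with the same stream and random string, the two outputs differ with probability at least $0.33$.

*The neutral run.* Run the algorithm with neutral answers, computed in round $t$ from the lists in $Z_t$ alone. Cut off any round or final phase that exceeds $q$ queries. For a fixed random string, Lemma 2.3 applies to this run with constant $G$ and $J=S$.

With probability at least $0.996$, no query names an identifier that is first drawn in a later round or phase. If this holds and the identifiers are distinct, both real runs follow the neutral run until it names $x$ after round 0. Hence the neutral run names $x$ after round 0 with probability at least $0.3$. Fix a random string for which this is true.

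*Round $t\ge1$.* Condition on the eliminations through round $t$ and on that round's fresh identifiers. From each possible starting state, the round can be simulated by $2q$ probes to the old lists, whose entries are independent and uniform. By Lemma 3.2, it names at most $S+1$ old positions in expectation.

The chosen champion is uniform among the clusters kept in round $t$, which have $Km/2$ old positions in total. Given $U_{t-1}$ and this cluster, the round does not depend on the position of the seed. By Lemma 2.3, the round names $x$ with probability at most $\varepsilon_{t-1}+2(S+1)/(Km)$.

*The final phase.* Condition on the eliminations, the eliminated lists and the extra identifiers. From each starting state, simulate the final phase for all $K$ choices of league, using $2Kq$ probes to the champions' lists. Lemmas 3.2 and 2.3 bound the probability of naming $x$ by $\varepsilon_L+(S+1)/(Km)$.

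Summing these bounds gives
$$0.3\le(L+1)\left(L\sqrt{\frac S{Km}}+\frac{2(S+1)}{Km}\right).$$
Thus $S=\Omega(Km/L^4)=\Omega(Kz/\log^5z)$. □

## 4 Algorithms with Bounded Deletions

The algorithms below allow insertions and deletions to be interleaved, and assume $z\ge1$.

### 4.1 General Metrics

The next theorem is included to show that the near-linear lower bounds are tight. Its first part is an instance of peeling [AHY08], in the streaming form used for matchings in [KKD25]. Its second part adapts the representatives of [CSS16].

**Theorem 4.1.** Suppose nonzero distances lie in $[1,\Delta]$, and there are at most $z$ deletions of arbitrary multiplicity. For $0<\varepsilon\le1$ there are:

1. a deterministic oracle $(2+\varepsilon)$-approximation for $k$-center, storing $O(kz\varepsilon^{-1}\log(2\Delta))$ points and counters, and likewise for diameter with $k=1$;
2. a randomized oracle $(6+\varepsilon)$-approximation for $k$-center using $\tilde O(k+z)$ bits.

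*Proof.* Run one test for $\lambda=0$, and one for each guess $\lambda=(1+\varepsilon/6)^i/2$ up to $2\Delta$. Call a set *separated* if its pairwise distances exceed $2\lambda$. If $\mathrm{OPT}_k\le\lambda$, a separated set contains at most $k$ survivors. Also, at most $z$ distinct inserted points fail to survive.

*Part 1.* Maintain $z+1$ separated layers, with a counter for each stored point. An update to a stored point changes its counter. Any other deletion is ignored. Any other inserted point enters the first layer that stays separated, and is discarded if there is none. Layers only grow, so a discarded point is never stored later, and the counters are exact. Reject if more than $k(z+1)+z$ points are stored.

At the end, some layer contains only survivors. Extend it to a maximal separated set $C$ of stored survivors, and accept if $|C|\le k$. Every discarded point is within $2\lambda$ of that layer, so acceptance implies $\mathrm{OPT}_k\le2\lambda$. Every $\lambda\ge\mathrm{OPT}_k$ is accepted. Output $2\lambda$ for the smallest accepted guess.

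For $k=1$, the test also accepts whenever the diameter is at most $2\lambda$, and acceptance bounds the diameter by $4\lambda$. This gives the claim for diameter.

*Part 2.* Maintain one greedy separated list of inserted points, and reject if its size exceeds $k+z$. Assign each updated point to the first list member within $2\lambda$. This assignment never changes. For each member, keep an $\ell_0$-sampler [JST11] of the updates assigned to it. Such a sampler uses polylogarithmic memory and, with high probability, returns a survivor or reports that there is none.

Let $C$ be a maximal separated subset of the returned survivors, and accept if $|C|\le k$. Every survivor is within $4\lambda$ of a returned one, hence within $6\lambda$ of $C$. Every $\lambda\ge\mathrm{OPT}_k$ is accepted. Output $6\lambda$ for the smallest accepted guess. □

### 4.2 Euclidean Space

We combine a sampling filter in the spirit of [Cla95] with the dimension reduction of [JKS24]. A sample sparse enough to avoid deletion is also used in [GH26].

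**Theorem 4.2.** For every $\alpha\ge1$, Euclidean $k$-center on streams of at most $n$ unit updates in $[\Delta]^d$, of which at most $z$ are deletions, has a randomized $O(\alpha)$-approximation using $z^{1/\alpha^2}\mathrm{poly}(k,d,\log(n\Delta))$ bits.

*Proof.* Assume $\alpha\ge3$. We use standard sparse recovery, which with $\tilde O(s)$ bits returns the support of a vector or reports that its size exceeds $s$, with high probability. Taking $s=k$ detects $\mathrm{OPT}_k=0$. For each power of two $\lambda\in[1,2\Delta\sqrt d]$, we run the following test.

*Filtering.* Start with $F=\emptyset$. Ignore every update whose point is within $2\lambda$ of $F$, and forward all others. After forwarding an insertion, add its point to $F$ with probability $1/(100z)$. Stop and reject if $|F|>k$.

The forwarded updates of a point form a prefix of its updates, so they form a valid stream. Let $X'$ be its final support, and let $X$ be the set of true survivors. Points outside $X$ account for at most $z$ insertions, so $F\subseteq X$ with probability at least $0.99$. If this holds and the test has not stopped, then $F\subseteq X\cap X'$, and the two sets agree outside the $2\lambda$-neighborhood of $F$. Their Hausdorff distance is then at most $2\lambda$.

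The expected number of forwarded insertions is at most $100z(k+1)$. Hence $|X'|\le n':=10^4z(k+1)$ with probability at least $0.99$.

*Projecting.* Apply a $t\times d$ matrix with independent entries $\pm1/\sqrt t$, where $t=\Theta(\alpha^{-2}\log n'+\log(2k))$. A fixed vector is expanded by more than $\alpha$ with probability $e^{-\Omega(t\alpha^2)}$, and contracted by more than 2 with probability $e^{-\Omega(t)}$ [Ach03]. So with probability at least $0.99$, no pair in $X'$ is expanded by more than $\alpha$, and no pair in a fixed set of $k+1$ points is contracted by more than 2.

Round the images to a grid of side $\alpha\lambda/\sqrt t$, which moves them by at most $\alpha\lambda$. Maintain sparse recovery on the rounded images with $s=k2^{O(t)}$. Accept if their support is recovered and has no $k+1$ points at pairwise distance greater than $8\alpha\lambda$.

*Correctness.* Condition on the events above. If $\mathrm{OPT}_k\le\lambda$, then $|F|\le k$, and $X'$ splits into $k$ parts of diameter at most $6\lambda$. Each rounded part has diameter at most $8\alpha\lambda$, and by a volume bound it occupies $2^{O(t)}$ grid points. The test accepts.

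If $\mathrm{OPT}_k>25\alpha\lambda$, then $X$ has $k+1$ points at pairwise distance greater than $25\alpha\lambda$. Unless the filter has already rejected, $X'$ has $k+1$ points at pairwise distance greater than $21\alpha\lambda$. Their rounded images are more than $8\alpha\lambda$ apart, and the test rejects.

Take majorities over independent copies so that all tests are correct with probability at least $2/3$. Output $25\alpha\lambda$ for the smallest accepted guess. The memory is $z^{O(1/\alpha^2)}\mathrm{poly}(k,d,\log(n\Delta))$, and rescaling $\alpha$ by a constant gives the theorem. □
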